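# Finding Basic Solutions of Sparse Systems Faster than Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conversion of a given solution of $Ax=b$, $x\ge 0$ into a basic solution when the real $m\times n$ matrix $A$ is sparse. Suppose that $A$ has at most $N\ge\max(m,n)$ nonzero entries, and let $\omega>2$ be an exponent for matrix multiplication. We give a randomized algorithm that finds an exact basic solution, with high probability, in $\tilde O(N+m^{3/2}N^{1-1/(2\omega-2)})$ arithmetic operations. For $N=\tilde O(m)$ this is $O(m^{2.136})$ with published bounds on $\omega$, and the exponent is smaller than $\omega$ for every $\omega>2$. No nondegeneracy or conditioning assumption is needed. For $N=\tilde O(m)$, the same bound holds for recovering an optimal basis of a linear program from optimal primal and dual solutions. The main step performs many exact pivots at once without computing their tableau columns. All bounds count exact arithmetic operations, not bit operations.

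**Key Words:** Arithmetic complexity, linear programming, basic solutions, sparse matrices, randomized algorithms, fast matrix multiplication.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that we hold a solution of

$$Ax=b,\qquad x\ge 0 .$$

*Basis crashing* asks for a *basic* solution, that is, one whose positive components correspond to linearly independent columns. It is the step that leads from the output of an interior-point method to a vertex [18], and it is a subroutine of current strongly polynomial algorithms [8].

The classical method takes $O(m^2n)$ arithmetic operations. Beling and Megiddo [3] used fast matrix multiplication to obtain $O(m^{1.62}n)$, a bound that would tend to $O(m^{1.5}n)$ if matrices could be multiplied in nearly quadratic time.

Fix $\omega\in(2,3]$ such that two $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Two known devices reduce the cost of basis crashing to $\tilde O(N+m^\omega)$ for a matrix with $N$ nonzero entries: recursive elimination [4] and the merging of columns [15, 17]. We recall both below.

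Constraint matrices are usually sparse, and the term $m^\omega$ takes no advantage of this. A sparse system of linear *equations* can be solved in $O(mN)$ operations [22]. Basis crashing, however, calls for a long sequence of pivots, each depending on its predecessors, in a tableau that is dense even when $A$ is not. Computing that tableau is comparable to inverting a sparse matrix. For $N=\tilde O(m)$, the inversion method of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [10] has exponent $3-1/(\omega-1)\approx 2.27$, and a refinement stated for finite fields reaches about $2.21$ [5].

We show that most of the tableau need not be computed. Put

$$\gamma=1-\frac1{2(\omega-1)} .$$

Our main result (Theorem 4.2) is a randomized algorithm that finds an exact basic solution, with high probability, in

$$\tilde O\big(N+m^{3/2}N^{\gamma}\big)$$

operations, where $N\ge\max(m,n)$. This is polynomially smaller than $m^\omega$ whenever $N$ is polynomially smaller than $m^{\omega-1}$. For $N=\tilde O(m)$ the exponent is below $2.136$, and its excess over $2$ is half that of [10]. We know of no earlier bound below matrix multiplication time for exact basis crashing on general sparse systems. The method also recovers optimal bases (Corollary 4.4).

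The new ingredient is Proposition 3.3. If the current solution lies on a face of dimension $k\ge\sqrt n$, then about $n/k$ least-squares problems suffice to reach a face whose dimension is smaller by about $k^2/n$ in expectation, up to logarithmic factors. The difficulty is exactness. Constraints may be arbitrarily close to parallel, so an arbitrarily small interaction between two simultaneous pivots can change the outcome of a ratio test. We first use an unbiased random process to bring many disjoint groups of constraints close to being tight. We then finish along directions each of which vanishes *exactly* on all groups but its own. These directions are never written out. Their restrictions to their own groups are recovered from a common sketch.

Several tools are borrowed. The sparse linear algebra comes from [10, 13, 22]. Our weights are a crude form of John ellipsoid weights [6], obtained by repeated reweighting in the spirit of [7] and estimated as in [21]. Unbiased moves toward the boundary of a polytope appear in [9, 16].

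We count arithmetic operations and comparisons on real numbers, as in [3], and also random bits. In contrast to the work of Peng and Vempala on sparse linear equations [20], we make no claim about bit complexity. The notation $\tilde O$ hides powers of the logarithm of the dimensions. *With high probability* means with probability at least $1-n^{-c}$ for any prescribed constant $c$. Subscripts by index sets select columns of matrices and components of vectors. The support of $x$ is $\operatorname{supp}x$, the all-ones vector is $\mathbf 1$, and $M^+$ is the Moore–Penrose inverse of $M$.

## 2. Standard algorithms

This section collects what follows from known methods. In order to treat primal and dual problems together, we allow free variables:

$$Ax+Fz=b,\qquad x\ge0. \tag{1}$$

We say that (1) has *size* $(n,\mu)$, where $\mu\ge n$, if $[A\ F]$ has at most $n$ rows and at most $n$ columns, and it and its transpose can be applied to a vector in $O(\mu)$ operations. We may assume that $n$ exceeds a suitable constant.

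A vector $x$ is *feasible* if it satisfies (1) for some $z$. For feasible $x$ define

$$K(x)=\{u:\ \operatorname{supp}u\subseteq\operatorname{supp}x,\ Au\in\operatorname{range}F\},\qquad k(x)=\dim K(x).$$

We call $x$ *extreme* if $k(x)=0$. When there are no free variables, extreme means basic. Deleting or scaling columns does not increase the size of a system.

The first lemma is recursive elimination [4], with the ratio test as the pivot rule.

**Lemma 2.1.** *Given a feasible $x$ and $h$ linearly independent vectors of $K(x)$, one can find in $O(nh^{\omega-1})$ operations a feasible $x'$ with $\operatorname{supp}x'\subseteq\operatorname{supp}x$ and $k(x')\le k(x)-h$.*

*Proof:* For any $x\ge0$ and any matrix $V$ with $h$ independent columns, we compute $x'\ge0$ in $x+\operatorname{range}V$ and a set $J$ of $h$ indices. These have the properties that $x'_J=0$ and that the row submatrix $V[J]$ is nonsingular. The lemma follows, since $K(x')\subseteq K(x)$ then meets $\operatorname{range}V$ only in $0$.

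If $h=1$, choose the sign of the column $v$ so that it has a positive entry. Subtract $\theta v$ from $x$, where $\theta=\min\{x_j/v_j:v_j>0\}$, and let $J$ consist of a minimizing index.

If $h>1$, split $V=[V_1\ V_2]$ evenly. Apply the procedure to $V_1$, obtaining $J_1$. Continue from the resulting point with

$$V_2-V_1\,V_1[J_1]^{-1}V_2[J_1],$$

obtaining $J_2$. This matrix has independent columns and vanishes on the rows $J_1$, so $J=J_1\cup J_2$ has the required properties. Apart from the two recursive calls, the cost is $O(nh^{\omega-1})$. Since $\omega>2$, the total has the same order. ∎

To supply the vectors we use three published results.

**Fact 2.2** [13, 22]. *Let $M$ be a square matrix of order $O(n)$ that can be applied to a vector in $\tilde O(\mu)$ operations. In $\tilde O(n\mu)$ operations one can find, with high probability, $r=\operatorname{rank}M$ and a Toeplitz matrix $T$ with $r$ rows such that $\operatorname{rank}TM=r$.*

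**Fact 2.3** [10]. *Let $C$ have order $qt$, with nonzero leading principal minors of orders $t,2t,\dots,qt$. Let $U$ consist of $q$ copies of $I_t$ stacked vertically, and put $\Delta=\operatorname{diag}(\delta_1I_t,\dots,\delta_qI_t)$ and $B=\Delta C\Delta$. Then $\det[U,BU,\dots,B^{q-1}U]$ is a nonzero polynomial in $\delta_1,\dots,\delta_q$.*

**Fact 2.4** [11, 14]; see also [10]. *A nonsingular block Hankel system with $q\times q$ blocks of order $t$ can be solved for $t$ right-hand sides in $\tilde O(qt^\omega)$ operations.*

From now on let

$$t=\min\{n,\lfloor\mu^{1/(\omega-1)}\rfloor\},$$

so that $t\ge\lfloor\sqrt n\rfloor$ and $t^{\omega-1}\le\mu$.

**Proposition 2.5.** *If the matrix $M$ of Fact 2.2 is symmetric, then $M^+$ can be applied to $t$ vectors in $\tilde O(n\mu)$ operations, with high probability.*

*Proof:* Take $T$ from Fact 2.2. The matrix $C=TM^2T^T$ is positive definite, and it can be applied to a vector in $\tilde O(\mu)$ operations. Put $X=MT^TC^{-1}T$. Then $XM$ is the orthogonal projector $MM^+$, and therefore $X(XM)=(XM)M^+=M^+$. It thus suffices to apply $C^{-1}$, for which we follow [10].

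Pad $C$ with an identity block so that its order is $qt=O(n)$. Choose the $\delta_i$ of Fact 2.3 at random among polynomially many positive integers. The determinant there has degree $O(n^2)$, so $L=[U,BU,\dots,B^{q-1}U]$ is nonsingular with high probability. The matrix $H=L^TBL$ is block Hankel, and

$$C^{-1}=\Delta LH^{-1}L^T\Delta .$$

We must form the blocks $U^TB^iU$ of $H$, apply $L^T$ to $t$ vectors, and apply $L$ to $t$ vectors by Horner's rule. Each of these tasks takes $O(qt)$ products of $B$ with a vector and $O(q^2t^2)$ additions. Applying $H^{-1}$ costs $\tilde O(nt^{\omega-1})=\tilde O(n\mu)$ by Fact 2.4. ∎

We use this proposition in the following form. Delete the columns of $A$ outside $\operatorname{supp}x$, and write $K=K(x)$. For a set $R$ of coordinates, call $v\in\mathbb R^R$ *extendable* if $v=u_R$ for some $u\in K$.

**Proposition 2.6.** *For each $R$ there are matrices $E$ and $G$ such that $v$ is extendable if and only if $Gv=0$, and in that case $Ev$ is the extension of $v$ of least Euclidean norm. With high probability, $\tilde O(n\mu)$ operations suffice to compute $\dim K$, or to apply any of $E$, $E^T$, $G^T$ and the orthogonal projector onto $K$ to $\tilde O(t)$ vectors.*

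*Proof:* The dimension is $\dim\ker[A\ F]-\dim\ker F$, so Fact 2.2 gives it.

Consider minimizing $\|u-p\|_2$ subject to $Au+Fz=0$ and $u_R=v$. With $I_R$ denoting restriction to $R$, the optimality conditions are

$$\begin{pmatrix}I&0&A^T&I_R^T\\0&0&F^T&0\\A&F&0&0\\I_R&0&0&0\end{pmatrix}\begin{pmatrix}u\\z\\ \pi\\ \nu\end{pmatrix}=\begin{pmatrix}p\\0\\0\\v\end{pmatrix}.$$

Call this symmetric matrix $M$. The system is solvable exactly when $v$ is extendable, and then the $u$-part of every solution is the unique minimizer. Let $Ev$ be the $u$-part of $M^+(0,0,0,v)$, and let $Gv=(I-MM^+)(0,0,0,v)$. The projector is obtained by taking $R=\emptyset$. Since $M^+$ and $MM^+$ are symmetric, Proposition 2.5 covers all the products. ∎

**Proposition 2.7.** *In $\tilde O(n\mu)$ operations one can, with high probability, reduce $k(x)$ by at least $\min\{t,k(x)\}$ without enlarging the support.*

*Proof:* Project $\min\{t,k(x)\}$ random vectors, with entries from a polynomially large range of integers, onto $K(x)$. The projections are independent with high probability. Apply Lemma 2.1. ∎

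Used alone, Proposition 2.7 needs about $n/t$ rounds. For $\mu=\tilde O(n)$ this gives the exponent $3-1/(\omega-1)$ of sparse inversion.

## 3. Many pivots from few linear systems

We now describe a round of the same cost that makes much more progress when $k=k(x)$ is large. Delete the columns of $A$ outside the support and scale the others so that $x=\mathbf 1$. The feasible vectors are then the nonnegative vectors of $\mathbf 1+K$.

Let $\lambda=\lceil C_0\log n\rceil\ge10^4$, where $C_0$ is a sufficiently large constant, and put

$$\eta=\lambda^{-3},\qquad \beta=\frac{64\lambda^2}{\eta^2},\qquad \alpha=\frac{k}{100\beta^2n},\qquad \ell=\min\Big\{n,\Big\lceil \frac{100\beta n}{k}\Big\rceil\Big\}.$$

Positive weights $w_j$ define an inner product $\langle u,u'\rangle=\sum_jw_ju_ju'_j$ on $K$, with norm $\|\cdot\|_w$. Let $g_j\in K$ represent the $j$-th coordinate, so that $\langle g_j,u\rangle=u_j$ for all $u\in K$. Put $\Gamma_{ja}=\langle g_j,g_a\rangle=(g_a)_j$.

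Let $W=\operatorname{diag}(w)$, and let $\Pi$ be the Euclidean projector onto $W^{1/2}K$. Then $\Gamma=W^{-1/2}\Pi W^{-1/2}$. In particular,

$$w_j\Gamma_{jj}\le1,\qquad \sum_jw_j\Gamma_{jj}=k. \tag{2}$$

Our weights will be powers of $4$, so Proposition 2.6 lets us apply $\Pi$ and $\Gamma$ exactly.

**Lemma 3.1.** *In $\tilde O(n\mu)$ operations one can find, with high probability, weights satisfying $\sum_jw_j\le\lambda k$ and $\|g_j\|_w\le1$ for all $j$, together with a matrix $\tilde\Gamma$ that differs from $\Gamma$ by at most $\eta/(8\lambda)$ in each entry.*

*Proof:* The entries of $\Gamma$ are the Euclidean inner products of the columns of $\Pi W^{-1/2}$. Multiply this matrix on the left by a random sign matrix with $O(\epsilon^{-2}\log n)$ rows, which takes that many applications of $\Pi$. By the Johnson–Lindenstrauss lemma [1], the result yields, with high probability, estimates of all $\Gamma_{ja}$ with error at most $\epsilon\|g_j\|_w\|g_a\|_w$.

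Start with every weight equal to the power of $4$ in $(k/(4n),k/n]$. In each iteration, estimate the $\Gamma_{jj}$ within a factor of $2$. Declare $j$ finished if its estimate is at most $1/2$, and multiply the weights of all unfinished indices by $4$.

The quantity $\Gamma_{jj}=\max_{0\ne u\in K}u_j^2/\|u\|_w^2$ cannot increase, so finished indices keep $\Gamma_{jj}\le1$. An index whose weight is about to be raised has $\Gamma_{jj}>1/4$. By (2), its weight is below $4$, and all such indices together have weight at most $4k$. Hence there are $O(\log n)$ iterations, each adding at most $12k$ to the total weight.

Finally, compute $\tilde\Gamma$ with $\epsilon=\eta/(8\lambda)$. Forming all its entries takes $\tilde O(n^2)$ further operations. ∎

Call an index $a$ a *candidate* if $\tilde\Gamma_{aa}\ge1/(4\lambda)$. The other indices have $\Gamma_{aa}\le1/(2\lambda)$, so they contribute at most $k/2$ to the sum in (2). Since $\Gamma_{aa}\le 1$ for all $a$, the candidates have total weight at least $k/2$.

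For a candidate $a$, let $\rho_a$ be an entry of largest absolute value in column $a$ of $\tilde\Gamma$. Define the *direction* and the *block* of $a$ by

$$d_a=g_a/\rho_a,\qquad R_a=\{j:\ |\tilde\Gamma_{ja}/\rho_a|\ge\eta\}.$$

We write $d_a(j)$ for the components of $d_a$. Since $|\rho_a|\ge1/(4\lambda)$, we have $|d_a(j)-\tilde\Gamma_{ja}/\rho_a|\le\eta/2$. Consequently

$$\|d_a\|_\infty\le1+\eta/2,\qquad \max_{j\in R_a}d_a(j)\ge1-\eta/2. \tag{3}$$

Moreover $|d_a(j)|\ge\eta/2$ on $R_a$, and $|d_a(j)|\le2\eta$ off $R_a$. Summing over candidates, we also have

$$\sum_aw_a\langle d_a,u\rangle^2\le16\lambda^2\|u\|_w^2\qquad(u\in K). \tag{4}$$

Taking $u=g_j$ gives, for every $j$,

$$\sum_aw_ad_a(j)^2\le16\lambda^2,\qquad \sum_{a:\,j\in R_a}w_a\le\beta. \tag{5}$$

The algorithm does not form the directions individually. Any linear combination of them costs one application of $\Gamma$.

In the description below, $\sigma_i=2^{-i}/(50\lambda)$, and $Q$ is a sufficiently large fixed power of $n$, chosen before $C_0$.

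**Algorithm 3.2.** The input is a system (1) for which $\mathbf 1$ is feasible, together with the data of Lemma 3.1.

**Step 1.** Put each candidate $a$ into a set $S$ independently with probability $\alpha w_a$. Let $S'$ consist of those $a\in S$ for which $|R_a|\le\ell$ and $R_a$ is disjoint from the blocks of all other members of $S$. Let $R=\bigcup_{a\in S'}R_a$.

**Step 2.** Set $y=\mathbf 1$ and call every member of $S'$ *active*. In each phase $i=1,\dots,\lambda$, choose numbers $\theta_a$ independently for the active $a$ as follows, and replace $y$ by $y-\sum_a\theta_ad_a$.

(i) If $i=1$, then $a$ *advances* with $\theta_a=1-\sigma_1$ or *retreats* with $\theta_a=-(1-\sigma_1)$, each with probability $1/2$.

(ii) If $i>1$, put $\delta_a=\min_{j\in R_a}y_j-\sigma_i$. With probability $1-1/\lambda$, $a$ advances with $\theta_a=\delta_a$. Otherwise it retreats with $\theta_a=-(\lambda-1)\delta_a$.

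An index that retreats is inactive from then on.

**Step 3.** Let $E$ and $G$ be the matrices of Proposition 2.6 for the set $R$. Draw matrices $\Omega$ and $\Omega'$ with $\ell$ rows and independent uniform entries from $\{1,\dots,Q\}$, and compute $\Omega E$ and $\Omega'G$. For each $a$ that is still active, let $j(a)$ minimize $y_j$ over $R_a$, and solve

$$\min\{\|\Omega Ev\|_2^2:\ \operatorname{supp}v\subseteq R_a,\ \ \Omega'Gv=0,\ \ v_{j(a)}=1\}. \tag{6}$$

*Accept* $a$ if (6) is feasible with value at most $16Q^2n^3$, and let $v_a$ be a minimizer.

**Step 4.** For each accepted $a$, compute $\tau_a=\min\{y_j/v_a(j): v_a(j)>0\}$. Return

$$x'=y-E\sum_{a\text{ accepted}}\tau_av_a .$$

**Proposition 3.3.** *Let $k\ge\sqrt n$. Algorithm 3.2, including the preparation in Lemma 3.1, takes $\tilde O(n\mu)$ operations. With high probability it returns a feasible $x'$. The expectation of $k-k(x')$, counted as zero in case of failure, is at least a positive constant times $k^2/(n\log^{16}n)$.*

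The proof rests on three lemmas, one for each of the first three steps. In them we assume that the data of Lemma 3.1 are correct.

Call $a\in S'$ *separable* if some $u\in K$ vanishes on $R\setminus R_a$ and satisfies $\|u-d_a\|_\infty\le1/2$.

**Lemma 3.4.** *The expected number of separable indices is at least $0.47\alpha k$. Moreover, with high probability,*

$$\sum_{a\in S:\ j\notin R_a}d_a(j)^2\le4\lambda\eta^2\qquad\text{for all }j. \tag{7}$$

*Proof:* The expected size of $S$ is at least $\alpha k/2$. We bound three kinds of loss.

First, (5) gives $\sum_aw_a|R_a|\le\beta n$. Hence the expected number of $a\in S$ with $|R_a|>\ell$ is at most $\alpha k/100$.

Second, again by (5), the expected number of ordered pairs of distinct members of $S$ whose blocks meet is at most $n(\alpha\beta)^2=\alpha k/100$.

Third, let $V$ be the span of all $g_j$ with $j$ in the block of some member of $S$. For every candidate $a$, define $V_a\subseteq V$ in the same way from $S\setminus\{a\}$. Let $P$ and $P_a$ be the projectors onto $V$ and $V_a$ for the weighted inner product. Summing (4) over an orthonormal basis of $V$ gives

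$$\sum_aw_a\|Pd_a\|_w^2\le16\lambda^2\dim V .$$

Also $\mathbb E\dim V\le\alpha\sum_aw_a|R_a|\le\alpha\beta n$. The space $V_a$ is independent of the event $a\in S$. Therefore the expected number of $a\in S$ with $\|P_ad_a\|_w>1/2$ is at most

$$4\sum_a\alpha w_a\,\mathbb E\|P_ad_a\|_w^2\ \le\ 4\alpha\,\mathbb E\sum_aw_a\|Pd_a\|_w^2\ \le\ 64\lambda^2\alpha^2\beta n\ \le\ \alpha k/100 .$$

Suppose $a\in S$ escapes all three losses. Then $a\in S'$. The vector $u=d_a-P_ad_a$ is orthogonal to $g_j$ for every $j\in R\setminus R_a$, so it vanishes at these coordinates. For every $j$,

$$|u_j-d_a(j)|\le\|g_j\|_w\|P_ad_a\|_w\le1/2 .$$

Thus $a$ is separable, which proves the first assertion.

For (7), fix $j$ and divide the sum by $4\eta^2$. It becomes a sum of independent variables with values in $[0,1]$. By (5), its mean is at most $\alpha\beta/16\le1$. Its exponential moment is at most $e^{e-1}$, so it exceeds $\lambda$ with probability at most $e^{2-\lambda}$. A union bound over $j$ completes the proof. ∎

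**Lemma 3.5.** *Suppose that (7) holds. With high probability, Step 2 ends with a feasible $y$ such that $y_j\ge1/2$ for $j\notin R$, and every index $a$ that is still active satisfies*

$$y_{j(a)}\le2^{-\lambda},\qquad d_a(j(a))\ge0.9 .$$

*Proof:* Let $\phi_a=\min_{j\in R_a}y_j$. Define the *disturbance* of coordinate $j$ in a phase to be $\sum_{a:\,j\notin R_a}\theta_ad_a(j)$. The blocks of $S'$ are disjoint, so a coordinate changes only through its disturbance and through the move of its own block, if it has one.

We show by induction that, with high probability, phase $i$ has the following properties.

(a) Every disturbance is at most $\sigma_i/20$ in absolute value.

(b) If $a$ advances, then afterwards $\frac34\sigma_i\le\phi_a\le\frac54\sigma_i$.

(c) If $a$ retreats, then afterwards $\phi_a\ge\frac34\sigma_i$.

Condition on the earlier phases having these properties. If $i>1$, property (b) for phase $i-1$ gives $\sigma_i/2\le\delta_a\le3\sigma_i/2$. Thus, in every phase, the $\theta_a$ are independent, have mean zero, and satisfy $|\theta_a|\le100\lambda\sigma_i$. By Hoeffding's inequality and (7), a given coordinate violates (a) with probability at most

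$$2\exp\Big(-\frac{(\sigma_i/20)^2}{2(100\lambda\sigma_i)^2\cdot4\lambda\eta^2}\Big)=2\exp\Big(-\frac{\lambda^3}{3.2\cdot10^7}\Big)\le2e^{-\lambda}.$$

We may therefore assume (a). The total disturbance of any coordinate so far is then at most $\sigma_1/10\le0.001$.

For $i=1$, properties (b) and (c) follow from (3) and (a), because $\eta/2\le\sigma_1/10$.

Now consider an index $a$ that advanced in phase 1. Its later advances total at most $\sum_{i\ge2}3\sigma_i/2\le3\sigma_1/2$, and a retreat has length at most $3\lambda\sigma_2/2<0.01$. The sum of its steps therefore stays in $[0,1.005]$. Hence any $j\in R_a$ with $d_a(j)<0.9$ satisfies

$$y_j\ge1-0.9\cdot1.005-0.001>0.09>\tfrac54\sigma_1. \tag{8}$$

In particular, whenever (b) holds, the minimum $\phi_a$ is attained only at coordinates with $d_a(j)\ge0.9$.

If $a$ advances in phase $i>1$, the new value of $\phi_a$ is consequently between

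$$\sigma_i-(\eta/2)\delta_a-\sigma_i/20\qquad\text{and}\qquad\sigma_i+0.1\,\delta_a+\sigma_i/20 .$$

This proves (b). If $a$ retreats, its move increases the coordinates with $d_a(j)\ge0.9$, which were at least $\frac32\sigma_i$. The other coordinates of its block obey (8). This proves (c) and completes the induction.

After a retreat in phase $i$, the coordinates of the block lose at most $\sum_{i'>i}\sigma_{i'}/20\le\sigma_i/20$, so they stay positive. Coordinates outside $R$ stay above $0.999$. All moves lie in $K$, so $y$ is feasible. The assertions about $j(a)$ follow from (b) for $i=\lambda$ and from (8). ∎

**Lemma 3.6.** *Let $X$ be a fixed real matrix with $O(n)$ rows and at most $\ell$ columns, and let $\Omega$ be random as in Step 3. With high probability, $\|Xv\|_2\le\|\Omega Xv\|_2$ for all $v$.*

*Proof:* Let the $r\le\ell$ columns of $Y$ be an orthonormal basis of the range of $X$. Let $Z$ consist of the first $r$ rows of $\Omega Y$.

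Fix all rows of $\Omega$ except the $i$-th, and choose a unit vector $\nu$ orthogonal to the other rows of $Z$. The distance of row $i$ of $Z$ from the span of the others is at least $|\Omega_{i\bullet}Y\nu|$. The unit vector $Y\nu$ has an entry of absolute value at least $1/O(\sqrt n)$. Conditioning on all entries of $\Omega_{i\bullet}$ but the corresponding one shows that the distance is below $\ell$ with probability $O(\ell\sqrt n/Q)$.

With high probability, then, all $r$ distances are at least $\ell$. In that case $Z$ is nonsingular and every column of $Z^{-1}$ has norm at most $1/\ell$. So $\|Z^{-1}\|_2\le1$, which gives the claim. ∎

*Proof of Proposition 3.3:* For each $a\in S'$, apply Lemma 3.6 to the columns $R_a$ of $E$ and to those of $G$. Assume that its conclusions hold, together with those of Lemmas 3.1 and 3.5, and that all linear systems are solved correctly. This happens with high probability.

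*Feasibility.* Let $a$ be accepted. Since $\Omega'Gv_a=0$, we have $Gv_a=0$. Hence $u_a=Ev_a$ lies in $K$, agrees with $v_a$ on $R_a$, and is exactly zero on $R\setminus R_a$. Moreover

$$\|u_a\|_2\le\|\Omega Ev_a\|_2\le4Qn^{3/2},\qquad 0\le\tau_a\le y_{j(a)}\le2^{-\lambda}.$$

On an accepted block $R_a$, the vector $x'$ equals $y-\tau_av_a$, which is nonnegative by the ratio test. On the other blocks it equals $y$. Outside $R$ its components are at least $\frac12-4Qn^{5/2}2^{-\lambda}$, which is positive when $C_0$ is large. So $x'$ is feasible.

*Progress.* Each accepted block contains an index $j'(a)$ with $x'_{j'(a)}=0$ and $u_a(j'(a))>0$. The vectors $u_{a'}$ with $a'\neq a$ vanish at $j'(a)$. The coordinates $j'(a)$ are therefore linearly independent functionals on $K$, and $k-k(x')$ is at least the number of accepted indices.

Suppose that $a$ is separable, with witness $u$, and is active at the end of Step 2. Then $u_{j(a)}\ge0.4$ and $\|u\|_\infty\le1.6$. So $v=u_R/u_{j(a)}$ is feasible in (6) and has an extension of norm at most $4\sqrt n$. Since $\|\Omega\|_2\le Qn$, the value of (6) is at most $16Q^2n^3$, and $a$ is accepted.

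The coins of Step 2 can be tossed in advance, independently of $S$. An index stays active throughout with probability $\frac12(1-1/\lambda)^{\lambda-1}>1/6$. By Lemma 3.4, the expected number of separable indices that stay active is at least $\alpha k/13$.

A failure event of probability $n^{-c}$ removes at most $n^{1-c}$ from this expectation. Since $k\ge\sqrt n$, we have $\alpha k\ge1/(100\beta^2)$, so this loss is negligible. The expected decrease is at least

$$\frac{\alpha k}{20}=\frac{k^2}{2000\,\beta^2n},\qquad\text{where }\beta=64\lambda^8 .$$

*Cost.* Step 1 takes $\tilde O(n^2)$ operations, and Step 2 applies $\Gamma$ to $\lambda$ vectors in succession. Step 3 applies $E^T$ and $G^T$ to $\ell=\tilde O(n/k)$ vectors, and $n/k\le\sqrt n=O(t)$. Problem (6) is an equality-constrained least-squares problem with $|R_a|\le\ell$ unknowns and $O(\ell)$ rows, so elimination solves it in $O(\ell^2|R_a|)$ operations. The blocks are disjoint, so these costs add up to $O(\ell^2n)=\tilde O(n^2)$. Step 4 applies $E$ once. By Proposition 2.6, the total is $\tilde O(n\mu)$. ∎

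## 4. Complexity bounds for sparse systems

We now have two kinds of round, each costing $\tilde O(n\mu)$. One lowers the dimension by about $k^2/n$ and the other by $t$. They balance at $k=\sqrt{nt}$.

**Theorem 4.1.** *Given a feasible $x$ for a system (1) of size $(n,\mu)$, one can find, with high probability, a solution $(x',z')$ with $x'$ extreme and $\operatorname{supp}x'\subseteq\operatorname{supp}x$ in $\tilde O(n\mu+n^{3/2}\mu^\gamma)$ arithmetic operations.*

*Proof:* Let $k_0=\sqrt{nt}\ge\sqrt n$. Repeat Algorithm 3.2 while $k(x)>k_0$.

Let $\kappa_i$ be the value of $k(x)$ after $i$ rounds, or $0$ if this stage has ended or a failure has occurred. By Proposition 3.3, there is a constant $c_1>0$ such that

$$\mathbb E\,\kappa_{i+1}\le\Big(1-\frac{c_1k_0}{n\log^{16}n}\Big)\mathbb E\,\kappa_i .$$

Since $\kappa_0\le n$, Markov's inequality and a union bound over failures show that, with high probability, the stage ends correctly within $\tilde O(n/k_0)$ rounds. We abort if it has not ended by then.

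Next apply Proposition 2.7 until $k(x)=0$. This takes at most $\lceil k_0/t\rceil$ rounds. Finally, compute $z'=(F^TF)^+F^T(b-Ax')$ by Proposition 2.5.

There are $\tilde O(\sqrt{n/t})$ rounds in all, so the cost is $\tilde O(n\mu\sqrt{n/t})$. Substituting the value of $t$ gives the bound. ∎

For systems in standard form, merging columns [15, 17] replaces $n$ by $m$ and yields our main result.

**Theorem 4.2.** *Let $A\in\mathbb R^{m\times n}$ be given by a list of at most $N$ nonzero entries, where $N\ge\max(m,n)$. Given a solution of $Ax=b$, $x\ge0$, one can find, with high probability, a basic solution supported within the support of $x$ in*

$$\tilde O\big(N+m^{3/2}N^{1-1/(2\omega-2)}\big)$$

*arithmetic operations.*

*Proof:* Suppose first that the support has at most $4m$ elements. If $N<m^{\omega-1}$, apply Theorem 4.1 with size $(4m,4N)$. In this range $mN\le m^{3/2}N^\gamma$. Also $n\le m^2$, so the failure probability is polynomially small in $n$ as well. If $N\ge m^{\omega-1}$, compute a basis of $K(x)$ in $O(m^\omega)$ operations [12] and apply Lemma 2.1. In this range $m^\omega\le m^{3/2}N^\gamma$.

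Now suppose that the support has $s>4m$ elements. Partition it into $2m$ groups of size at most $\lceil s/(2m)\rceil$, and replace each group $J$ by the single column $A_Jx_J$. The new matrix has at most $N$ nonzero entries, and $\mathbf 1$ solves the new system. Find a basic solution $\xi$ of that system as above, and multiply each $x_J$ by the corresponding component of $\xi$.

The result solves the original system. At most $m$ groups survive, so its support has at most $s/2+m\le3s/4$ elements. After $O(\log n)$ such reductions we are in the first case. ∎

One may take $\omega=2.372$ [2], which gives $\gamma<0.636$.

**Corollary 4.3.** *With high probability, basis crashing can be done in $O(m^{2.136})$ arithmetic operations if $N=\tilde O(m)$. It can be done in $\tilde O(m^{1.136}n)$ operations if $n\ge m$ and $N=\tilde O(n)$.*

*Proof:* Substitute in Theorem 4.2. For the second bound use $n^\gamma\le m^{\gamma-1}n$. ∎

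The recent preprint [19] gives $9/4$ as an upper bound on the matrix multiplication exponent. With that bound, the two exponents above become $2.1+\epsilon$ and $1.1+\epsilon$ for every $\epsilon>0$.

Megiddo [18] showed that an optimal basis can be recovered from optimal primal and dual solutions in strongly polynomial time. Theorem 4.1 also speeds up this task.

**Corollary 4.4.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$ and at most $N\ge n$ nonzero entries. Given optimal solutions of $\min\{c^Tx:Ax=b,\ x\ge0\}$ and of its dual, one can find, with high probability, a basis that is both primal and dual feasible in $\tilde O(nN+n^{3/2}N^\gamma)$ arithmetic operations. For $N=\tilde O(m)$ this is $O(m^{2.136})$.*

*Proof:* We apply Theorem 4.1 three times, to systems of size $(O(n),O(N))$.

First, make the primal solution basic without enlarging its support, and call the new support $P$. Let $\bar P$ be its complement.

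Second, by complementary slackness, the given dual solution satisfies

$$A_P^Ty=c_P,\qquad A_{\bar P}^Ty+s=c_{\bar P},\qquad s\ge0,$$

with $y$ free. Make $s$ extreme, and let $Z\supseteq P$ be the set of tight dual constraints. If $A_Z^Tz=0$ for some $z\ne0$, then $A_{\bar P}^Tz$ would be a nonzero vector of $K(s)$. Hence $A_Z$ has rank $m$.

Third, choose $\xi_j$ for $j\in Z\setminus P$ independently and uniformly from $\{1,\dots,4^n\}$. This takes $O(n^2)$ operations. Starting from $\xi$, find an extreme solution of

$$A_{Z\setminus P}\,x+A_Pz=A_{Z\setminus P}\,\xi,\qquad x\ge0,$$

and let $P'$ be its support. Extremality and the independence of the columns $P$ imply that the columns $P\cup P'$ are independent. Their span contains the right-hand side.

Any fixed proper subspace of $\mathbb R^m$ containing the columns $P$ misses some column of $Z\setminus P$. It therefore contains the right-hand side with probability at most $4^{-n}$. There are at most $2^n$ column spans, so $P\cup P'$ is a basis with probability at least $1-2^{-n}$. It contains $P$ and lies in $Z$, so it is primal and dual feasible. ∎

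We have not reached quadratic time, which is the natural target for sparse systems. Indeed, for nonsingular $M$, every basic solution of

$$Mu-\tau p=M\mathbf 1-p,\qquad (u,\tau)\ge0$$

differs from the solution $(\mathbf 1,1)$ by a nonzero multiple of $(M^{-1}p,1)$. Basis crashing is thus at least as hard as solving sparse linear equations exactly, for which the standard bound is $O(mN)$. Whether a basic solution can also be found in $\tilde O(mN)$ operations remains open.
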